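# Quantile regression with an unknown transformation and discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider censored regression models in which an unknown increasing transformation makes the conditional quantiles linear, with coefficients that depend on the quantile level. Three values of a scalar covariate do not identify the transformation from a compact range of levels. We show that five sufficiently close values do, unless the model is of location–scale type, and we extend this result to factorial designs. A least squares estimate of the transformation is then uniformly $\sqrt n$-consistent and asymptotically Gaussian, and yields simultaneous confidence bands.

*Key words: transformation models, quantile regression, censored data, identifiability, factorial designs.*

## 1. Introduction

Let $Q(p|z)$ be the $p$-th quantile of a failure time $T$ given covariates $Z=z$. The linear transformation model states that
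$$\Lambda(Q(p|z))=\theta_0(p)+\theta^Tz \tag{1}$$
for an unknown increasing function $\Lambda$. The proportional hazard and proportional odds models correspond to particular choices of $\theta_0$. In (1) the scale is free, but on that scale a covariate must shift all quantiles by the same amount. The censored regression quantiles of Portnoy (2003) allow the shift to depend on $p$, but require a known scale.

Dabrowska (2005, Section 1) wrote down the common extension $Q(p|z)=\Gamma^{-1}(\exp\theta(p)^Tz)$ and left the estimation of $\Gamma$ open. With $\Lambda=\log\Gamma$ and the intercept displayed, this model is
$$\Lambda(Q(p|z))=\theta_0(p)+\theta(p)^Tz,\qquad p\in I, \tag{2}$$
where $\theta=(\theta_1,\dots,\theta_d)$ and all functions are unknown. Since censoring typically hides the extreme quantiles, we take $I=[p_1,p_2]\subset(0,1)$.

For a power transformation, estimation in (2) was studied by Mu and He (2007) and by Yin, Zeng and Li (2008). For an unspecified transformation in model (1), $\sqrt n$-consistent estimates were given by Horowitz (1996), Ye and Duan (1997), Gørgens and Horowitz (1999) and Chen (2002). Chiappori, Komunjer and Kristensen (2015) allowed a nonparametric regression function, and Kloodt (2020a,b) also a nonparametric scale function. These results on unspecified transformations require a continuously varying covariate. They also require the conditional distributions of $\Lambda(T)$ to have a common shape.

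The quantile curves in Dabrowska's paper are those of finitely many groups of subjects. This suggests the question of how many covariate values are needed to determine the transformation in (2). It is not evident that any finite number is enough. A competing transformation $u\circ\Lambda$ need only make $u(\theta_0(p)+\theta(p)^Tz)$ affine in $z$ on a finite set. One can neither differentiate nor integrate this relation in $z$, so it has no obvious way of excluding rapid oscillations of $u$. In model (1) with equally spaced covariate values such oscillating solutions do exist, however many values are used.

In this paper we show that the larger model (2) behaves better than (1). For a scalar covariate with a nonvanishing effect, three values never identify $\Lambda$. Five sufficiently close values identify it, and permit uniform estimation at rate $n^{-1/2}$, provided only that $\theta_1$ is not an affine function of $\theta_0$. It follows that every sufficiently large set of doses identifies $\Lambda$ *if and only if the model is not of location–scale type*. The positive result also covers $4\times2$, $3\times3$, $3\times2\times2$ and $2\times2\times2\times2$ designs. We do not settle the case of four doses, and our bound on the spacing of the doses is not explicit.

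The proof starts from the observation that squared increments of a solution are quadratic in $z$. On five points their third and fourth divided differences vanish. The energy of any rapid oscillation must therefore satisfy two differential equations, and these are incompatible outside the location–scale case. We describe this energy by a defect measure, a device taken from partial differential equations (Tartar, 1990; Gérard, 1991), and localize it with weights of Carleman type.

Uniqueness for Cauchy and Jensen equations restricted to curves has been studied by other methods; see Shalit (2005) and the work of Paneah discussed there. Identification from finitely many quantile curves also occurs in models with discrete instruments (Torgovitsky, 2015; D'Haultfœuille and Février, 2015). Our estimate follows Kruskal's (1965) idea of choosing the scale that minimizes the lack of fit of an additive model.

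Section 2 states the results, Section 3 illustrates them, and the longer proofs are given in Section 4.

## 2. Estimation

We assume that $Z$ takes values in a set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$, where $\mathcal Z_i$ consists of $k_i+1\ge2$ arbitrarily spaced real numbers. We call $\mathcal Z$ the *design*,
$$k=k_1+\dots+k_d$$
its *order*, and $h=\max\{|z_i|:z\in\mathcal Z,\ i\le d\}$ its *radius*. The origin is only a reference point, and moving it changes only $\theta_0$. Set
$$Q_z(p)=Q(p|z),\qquad q_z(p)=\theta_0'(p)+\theta'(p)^Tz,\qquad \mathcal T=\bigcup_{z\in\mathcal Z}Q_z(I).$$
The design *identifies* $\Lambda$ if every continuous increasing function that satisfies (2) on $\mathcal Z$, with some coefficient functions, has the form $c_0+c_1\Lambda$ on $\mathcal T$.

**Condition 1**

(i) The function $\Lambda$ maps $(0,\infty)$ onto $\mathbb R$, is infinitely differentiable, and has a positive derivative.

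(ii) The functions $\theta_0,\dots,\theta_d$ are infinitely differentiable on $I$, $\theta_0'>0$, and none of $\theta_1,\dots,\theta_d$ has a zero in $I$.

(iii) At some point $p_0\in(p_1,p_2)$,
$$(\theta_i/\theta_j)'(p_0)\ne0\quad\text{for }1\le i<j\le d,\qquad (\theta_i'/\theta_0')'(p_0)\ne0\quad\text{whenever }k_i\ge2 .$$

For $d=1$ and $k\ge2$, part (iii) says that $\theta_1$ is not an affine function of $\theta_0$. In other words, (2) is not a linear location–scale model on $I$.

We call a design *regular* if $q_z>0$ for all $z\in\mathcal Z$ and $\mathcal T$ is an interval. By (ii), all designs of small radius are regular. We begin with two obstructions to identification.

**Proposition 1.** Suppose that Condition 1 (i)–(ii) holds.

(i) No regular design of order $k\le2$ identifies $\Lambda$.

(ii) If $d=1$ and $\theta_1$ is an affine function of $\theta_0$, then there are designs of every order and of arbitrarily small radius that do not identify $\Lambda$.

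In both cases the competing transformation can be chosen infinitely differentiable, with a positive derivative.

For $0<s<1$ and a compact interval $K$, let $H^s(K)$ be the Hilbert space with norm
$$\|f\|_K^2=\int_Kf^2+\int_K\int_K\frac{(f(x)-f(\bar x))^2}{|x-\bar x|^{1+2s}}\,dx\,d\bar x .$$
For vectors of functions we add the squared norms of the components. We omit $K$ when it is the whole domain.

Let $M$ be the matrix that maps a vector in $\mathbb R^{\mathcal Z}$ to its residuals from least squares regression on $(1,z)$. For a function $v$ on $\mathcal T$, define
$$(Lv)(p)=M\,[v(Q_z(p))]_{z\in\mathcal Z},\qquad p\in I .$$
Thus $v$ makes the conditional quantiles linear exactly when $Lv=0$. Our main result bounds the distance from $v$ to the true scale by these residuals, with no loss of smoothness.

**Proposition 2.** Fix $k_1,\dots,k_d$ with $k\ge4$, and suppose that Condition 1 holds. Let $s\in(0,1)$, $s\ne1/2$. There exists $h_0>0$, not depending on $\Lambda$, such that every design of radius at most $h_0$ is regular and satisfies
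$$\inf_{c_0,c_1}\|v-c_0-c_1\Lambda\|\le C_{\mathcal Z}\|Lv\|,\qquad v\in H^s(\mathcal T), \tag{3}$$
for some finite constant $C_{\mathcal Z}$.

An increasing function with total increase $V$ satisfies $\int(v(t+r)-v(t))^2dt\le V^2r$, and hence belongs to $H^{1/3}$. Therefore (3) with $s=1/3$ shows that the design identifies $\Lambda$. No differentiability of the competing transformation is needed. From now on $h_0$ is chosen to serve for both $s=1/3$ and $s=2/3$.

**Corollary.** Let $d=1$. Suppose that Condition 1 (i)–(ii) holds and that $q_z>0$ on $I$ for all $z\in[-1,1]$. The following statements are equivalent.

(a) The function $\theta_1$ is not an affine function of $\theta_0$.

(b) For some finite $k_0$, every design in $[-1,1]$ with at least $k_0$ points identifies $\Lambda$.

*Proof.* Proposition 1 (ii) shows that (b) implies (a).

Under (a), the function $\theta_0'\theta_1''-\theta_0''\theta_1'$ does not vanish identically. This function is unchanged when $\theta_0$ is replaced by $\theta_0+z_*\theta_1$, so Proposition 2 applies with any $z_*\in[-1,1]$ as the reference point. By compactness there is a length such that (3) holds for any five values lying in an interval of that length. Every sufficiently large design contains five such values.

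A competing transformation $\tilde\Lambda$ thus satisfies $\tilde\Lambda(Q_z(p))=c_0+c_1\Lambda(Q_z(p))$ at these five values of $z$. Both sides are affine in $z$, so they agree on the whole design. $\Box$

We turn to estimation. The data are $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$, $\delta=1(T\le\tilde T)$, and $\tilde T$ is a censoring time. Let $F_z$ and $G_z$ be the distribution functions of $T$ and $\tilde T$ given $Z=z$.

**Condition 2**

(i) The times $T$ and $\tilde T$ are independent given $Z$, and $\pi_z=P(Z=z)>0$ for all $z\in\mathcal Z$.

(ii) For each $z$ there is $\tau_z>Q_z(p_2)$ such that $P(X>\tau_z|Z=z)>0$ and $F_z$, $G_z$ are continuous on $[0,\tau_z]$.

(iii) Each $F_z$ is twice continuously differentiable in a neighbourhood of $Q_z(I)$.

For the rest of this section $s=2/3$. Fix $t_0<t_1$ in $\mathcal T$ and normalize the model by $\Lambda(t_0)=0$, $\Lambda(t_1)=1$. Let $\hat Q_z$ be the Kaplan–Meier quantile function of the group $Z=z$. Let $\mathcal I_m$ denote piecewise linear interpolation at the endpoints of $m$ equal subintervals of $I$, and put
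$$L_nv=\mathcal I_mM\,[v\circ\hat Q_z]_{z\in\mathcal Z}.$$

We define $\hat\Lambda$ as the minimizer of $\|L_nv\|^2$ over polynomials $v$ of degree at most $N$ with $v(t_0)=0$ and $v(t_1)=1$. This is a linear least squares problem. The estimate $\hat\vartheta(p)$ of $\vartheta(p)=(\theta_0(p),\dots,\theta_d(p))$ is
$$\hat\vartheta(p)=\Pi\,[\hat\Lambda(\hat Q_z(p))]_{z\in\mathcal Z},$$
where $\Pi$ maps a vector to its least squares coefficients on $(1,z)$. We assume that
$$N\ge n^{\kappa}\ \text{ for some }\kappa>0,\qquad N^6=o(m),\qquad m=O(n^{1/4}). \tag{4}$$
These rates are chosen to keep the proof short.

To describe the limit, let $B_z$, $z\in\mathcal Z$, be independent Brownian motions, and set
$$c_z(p)=\frac1{\pi_z}\int_0^{Q_z(p)}\frac{dF_z}{(1-F_z)^2(1-G_z)},\qquad \eta_z(p)=(1-p)\,q_z(p)\,B_z(c_z(p)).$$
Let $\mathcal H=\{v\in H^s(\mathcal T):v(t_0)=v(t_1)=0\}$. For $e\in H^s(I)^{\mathcal Z}$, let $Ae$ be the minimizer of $\|Lv+Me\|$ over $v\in\mathcal H$. Under (3), $A$ is a bounded linear operator.

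The paths of $\eta$ do not belong to $H^s$, but $A\eta$ can be defined as a Wiener integral. For $\varphi\in\mathcal E=L^2(0,\infty)^{\mathcal Z}$, put
$$(\Sigma\varphi)_z(p)=(1-p)\,q_z(p)\int_0^{c_z(p)}\varphi_z .$$
Let $\psi_t\in\mathcal E$ represent the bounded functional $\varphi\mapsto(A\Sigma\varphi)(t)$, and define
$$W(t)=\sum_z\int\psi_{t,z}\,dB_z,\qquad W_\vartheta(p)=\Pi\,[W(Q_z(p))+\eta_z(p)]_{z\in\mathcal Z}.$$

For confidence bands we use Gaussian multipliers, as in Lin, Fleming and Wei (1994) and Dabrowska (2005). Let $V_1,\dots,V_n$ be independent standard normal variables, independent of the data. Let $Y_z(t)$ be the number of subjects in group $z$ at risk at time $t$. Let $\hat q_z(p)$ be the difference quotient of $\hat\Lambda\circ\hat Q_z$ over a subinterval of $I$ that contains $p$ and has length $n^{-1/4}$. Set
$$\eta_z^{\#}(p)=(1-p)\,\hat q_z(p)\sqrt n\sum_{i:Z_i=z}V_i\,\frac{1(X_i\le\hat Q_z(p),\ \delta_i=1)}{Y_z(X_i)} .$$
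Let $W^{\#}$ minimize $\|L_nv+M\mathcal I_m\eta^{\#}\|$ over polynomials of degree at most $N$ that vanish at $t_0$ and $t_1$. Finally, put $W_\vartheta^{\#}=\Pi\,[W^{\#}\circ\hat Q_z+\eta^{\#}_z]_{z\in\mathcal Z}$.

**Proposition 3.** Suppose that Conditions 1 and 2 and (4) hold, for a fixed design of order $k\ge4$ and radius at most $h_0$.

(i) With probability tending to 1, $\hat\Lambda$ is unique and strictly increasing on $\mathcal T$. The process $\sqrt n\,[\hat\Lambda-\Lambda,\ \hat\vartheta-\vartheta]$ converges weakly in $\ell^\infty(\mathcal T)\times\ell^\infty(I)^{d+1}$ to the continuous mean zero Gaussian process $[W,W_\vartheta]$.

(ii) Conditionally on the data, $[W^{\#},W^{\#}_\vartheta]$ converges weakly in probability to the same limit.

(iii) Let $\mathcal T_0\subset\mathcal T$ be a nondegenerate interval, and let $u^{\#}(\alpha)$ be the conditional $(1-\alpha)$-quantile of $\sup_{\mathcal T_0}|W^{\#}|$. The band $\hat\Lambda\pm n^{-1/2}u^{\#}(\alpha)$ covers $\Lambda$ on $\mathcal T_0$ with probability tending to $1-\alpha$.

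Under statement (a) of the Corollary, Proposition 3 applies to the five closest values of any sufficiently large design.

## 3. Example

Consider a trial with equally spaced doses in $[-1,1]$, at spacing $\Delta$, in which
$$\Lambda(Q(p|z))=\log\frac p{1-p}+(\beta+\rho p)z,\qquad \beta>0,\quad 0\le\rho<4 .$$
The analyst assumes only (2), and does not know the form of the coefficient functions.

If $\rho=0$, the data follow the proportional odds model. For small $\varepsilon$, the increasing function
$$\Lambda+\varepsilon\sin\big(2\pi\Lambda/(\beta\Delta)\big)$$
also makes all quantiles linear in dose. No number of equally spaced doses identifies the scale.

If $\rho>0$, then $q_z\ge4-\rho>0$, and $\theta_1'/\theta_0'=\rho p(1-p)$ is not constant. By the Corollary, finitely many doses identify the scale. Proposition 3 then gives $\sqrt n$-consistent estimates of the transformation and of the dose effect $\beta+\rho p$, up to normalization. Here the variation of the effect across quantiles is what makes the scale identifiable.

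Next consider four binary covariates, coded 0 and 1, with
$$\Lambda(Q(p|z))=\log\frac p{1-p}+h\sum_{i=1}^4(\beta_i+\rho_ip)z_i ,$$
where $\beta_i,\rho_i>0$ and the ratios $\rho_i/\beta_i$ are distinct. This is model (2) on the design $\{0,h\}^4$, and Condition 1 (ii)–(iii) holds. For all sufficiently small $h>0$, there is thus exactly one scale, up to affine changes, on which all interactions vanish at every level $p\in I$. With two binary covariates there are infinitely many, by Proposition 1.

Some restriction on the size of the effects is necessary. If the intervals $Q_z(I)$ are pairwise disjoint, then $\tilde\Lambda(Q_z(p))=\Lambda(Q_z(p))+f(p)$ defines a competing transformation for every sufficiently small smooth bump $f$. Our results leave open the designs of order three, namely four doses and the $3\times2$ and $2\times2\times2$ designs.

## 4. Proofs

After changing the signs of some covariates, we may assume that $\theta_i>0$ for $i\ge1$. Put
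$$y=\theta_0(p)\in J=[y_1,y_2],\qquad b_i(y)=\theta_i(p),\qquad x(y,z)=y+b(y)^Tz .$$
Write $v=u\circ\Lambda$, $R=\Lambda(\mathcal T)$ and $u_z(y)=u(x(y,z))$. Until the end of the proof of Proposition 2, we write $Lu=[r_z]=M[u_z]$ for the residuals, regarded as functions on $J$. Composition with a smooth diffeomorphism of compact intervals is bounded in $H^s$. Hence (3) is equivalent to
$$\inf_{\ell\ \mathrm{affine}}\|u-\ell\|_R\le C_{\mathcal Z}\|Lu\| . \tag{5}$$

A *list* $S$ is a finite sequence of indices from $\{1,\dots,d\}$ in which $i$ occurs $\kappa_i\le k_i$ times. Its entries and sublists are counted by position. Let $\partial_S=\prod_{i\in S}\partial/\partial z_i$.

Choose $\kappa_i+1$ levels of the $i$-th covariate for each $i$. Let $D_Sg$ be $\prod_i\kappa_i!$ times the iterated divided difference of $g$ at these levels. It is a linear combination of values of $g$ on $\mathcal Z$. By the Hermite–Genocchi formula, for sufficiently smooth $g$,
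$$D_Sg=\int\partial_Sg\;dP_S , \tag{6}$$
where $P_S$ is a probability measure on $[-h,h]^d$. In particular, $D_S$ annihilates polynomials of total degree less than $|S|$.

Let $z^+$ be the design point at which all covariates are largest. There is $\gamma>0$ such that
$$x(y,z)\le x(y,z^+)-\gamma\qquad\text{for }y\in J,\ z\in\mathcal Z\setminus\{z^+\} . \tag{7}$$
If $k\ge2$, take $|S|=2$ and use the largest levels of every covariate. Since $u_z-r_z$ is affine in $z$, we obtain constants $a_z$ such that
$$u_{z^+}-r_{z^+}=\sum_{z\ne z^+}a_z(u_z-r_z). \tag{8}$$

*Proof of Proposition 1.* (i) If $k=1$, then $M=0$ and every transformation satisfies (2).

If $k=2$, then $M$ has rank one, and $Lu=0$ is the single equation $u_{z^+}=\sum_{z\ne z^+}a_zu_z$. Put $x_*=x(y_1,z^+)$. To the left of $x_*$, let $u$ be a nonzero smooth function with compact support in $(x_*-\gamma,x_*)$. By (7), the equation defines $u$ on the rest of $R$ in finitely many steps of length $\gamma$.

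The extension vanishes near $x_*$, because $u$ vanishes near each point $x(y_1,z)$ with $z\ne z^+$. It follows inductively that $u$ is smooth. It is not affine, and $\Lambda+\varepsilon\,u\circ\Lambda$ is the required transformation for small $\varepsilon$.

(ii) Write $b(y)=c_0+c_1y$, and let $\Delta>0$. If $c_1=0$, take $z_j=j\Delta$ for $0\le j\le k$ and
$$u(x)=x+\varepsilon\sin\big(2\pi x/(c_0\Delta)\big).$$
Then $u_z(y)=u(y)+c_0z$ on the design.

If $c_1\ne0$, put $c=c_0/c_1$. Then $x(y,z)+c=(y+c)(1+c_1z)$, and $y+c\ne0$ on $J$. Define $z_j$ by $1+c_1z_j=e^{j\Delta}$, and take
$$u(x)=(x+c)\big[1+\varepsilon\sin(2\pi\Delta^{-1}\log|x+c|)\big].$$
Then $u_z(y)=(1+c_1z)u(y)$ on the design.

In both cases $u$ is not affine, and $u'>0$ for small $\varepsilon>0$. The radius tends to zero with $\Delta$. $\Box$

We now assume Condition 1 in full. Put $\lambda_i=b_i'/b_i$, $y_0=\theta_0(p_0)$ and $K_j=[y_0-j\varepsilon,\,y_0+j\varepsilon]$. Fix $\varepsilon>0$ so small that $K_{12}\subset J$ and, throughout $K_{12}$,
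$$\lambda_i\ne\lambda_j\quad\text{if }i\ne j,\qquad \lambda_i'+\lambda_i^2=b_i''/b_i\ne0\quad\text{if }k_i\ge2. \tag{9}$$
We consider only designs contained in a fixed cube about the origin, chosen so that $|x(y,z)-y|\le\varepsilon/2$ and $1/2\le\partial x/\partial y\le2$ for all $y\in J$ and all $z$ in the cube. Let $y(x,z)$ be the inverse of $x(\cdot,z)$, and let $y_x$ be its derivative in $x$. Both are smooth for $x\in K_{11}$. In the proof of Proposition 2, positive constants $c,C$ do not depend on the design, while constants $C_{\mathcal Z}$ may.

For a real number $a$ and a list $S$, define the differential operator
$$E_S^a\sigma=\sum_{U\subset S}(a)_{|U|}\Big(\prod_{i\in U}\lambda_i\Big)\sigma^{(|S|-|U|)},\qquad (a)_j=a(a-1)\cdots(a-j+1).$$
Put $b_S=\prod_{i\in S}b_i$. For a distribution $\sigma$ and a test function $w$ on the interior of $K_4$, we have
$$\Big\langle\sigma,\ \partial_S\big[w(y(\cdot,z))\,y_x^{1-a}\big]_{z=0}\Big\rangle=\langle b_SE_S^a\sigma,\ w\rangle . \tag{10}$$
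Indeed, for smooth $\sigma$ a change of variables gives
$$\int w(y(x,z))\,y_x^{1-a}\,\sigma(x)\,dx=\int w(y)\,(1+b'(y)^Tz)^a\,\sigma(y+b(y)^Tz)\,dy,$$
and (10) follows from Leibniz's rule. It extends to distributions by continuity.

**Lemma 1.** Let $S$ be a nonempty list, and let $a\notin\{0,\dots,|S|-2\}$. Suppose that a distribution $\sigma$ on the interior of $K_4$ satisfies $E_S^a\sigma=0$, and $E^a_{S-i}\sigma=0$ for every entry $i$ of $S$. Then $\sigma=0$.

*Proof.* The definition, together with the relations $(a)_{j+1}=a(a-1)_j$ and $(a)_j=(a-1)_j+j(a-1)_{j-1}$, gives
$$E^a_{U+i}\sigma=E^a_U(\sigma')+a\lambda_iE_U^{a-1}\sigma, \tag{11}$$
$$(E_U^a\sigma)'=E_U^a(\sigma')+a\sum_{j\in U}\lambda_j'E^{a-1}_{U-j}\sigma, \tag{12}$$
$$E_U^a\sigma=E_U^{a-1}\sigma+\sum_{j\in U}\lambda_jE^{a-1}_{U-j}\sigma . \tag{13}$$

We use induction on $|S|$. If $|S|=1$, the hypothesis includes $E^a_\emptyset\sigma=\sigma=0$.

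Let $|S|\ge2$, so that $a\ne0$. Fix an entry $i$ and put $U=S-i$. For an entry $j$ of $U$, (11) gives
$$0=E^a_{S-i}\sigma-E^a_{S-j}\sigma=a(\lambda_j-\lambda_i)E^{a-1}_{U-j}\sigma .$$
By (9), $E^{a-1}_{U-j}\sigma=0$ whenever the index $j$ differs from $i$.

Next subtract (12) from (11), and eliminate $E_U^{a-1}\sigma$ using (13). Since $E^a_S\sigma=E^a_U\sigma=0$, the result is
$$\sum_{j\in U}(\lambda_j'+\lambda_i\lambda_j)E^{a-1}_{U-j}\sigma=0 .$$
Only the entries with index $i$ remain in this sum, and their terms are identical. If there are any, then $k_i\ge2$, and (9) shows that $E^{a-1}_{U-j}\sigma=0$ for them as well.

Now (13) gives $E_U^{a-1}\sigma=0$. The hypothesis of the lemma therefore holds for the list $U$ and the exponent $a-1$, which completes the induction. $\Box$

The next lemma reduces (5) to an estimate on $K_3$.

**Lemma 2.** For $u\in H^s(R)$ we have $\|u\|_R\le C_{\mathcal Z}(\|u\|_{K_3}+\|Lu\|)$.

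*Proof.* Write $K_3=[x_1,x_2]$, and note that $\gamma\le\varepsilon$ in (7). Suppose that the bound holds for the norm on $[x_1,t]$, where $t\ge x_2$. Put $t^*=\min(t+\gamma,\max R)$.

The interval $[t-\gamma,t^*]$ is contained in $x(J,z^+)$. If $x(y,z^+)$ belongs to it, then for $z\ne z^+$ we have
$$x(y,z)\in[t-2\varepsilon,t]\subset[x_1,t].$$
Thus (8) bounds the norm on $[t-\gamma,t^*]$ by $C_{\mathcal Z}(\|u\|_{[x_1,t]}+\|Lu\|)$.

When two intervals overlap in positive length, the norm on their union is bounded by a constant times the sum of the two norms. Hence the bound extends to $[x_1,t^*]$, and finitely many steps reach $\max R$. The same argument with the smallest levels of the covariates reaches $\min R$. $\Box$

Set $a=2s$, and define
$$\mu_u(dx,d\bar x)=\frac{(u(x)-u(\bar x))^2}{|x-\bar x|^{1+a}}\,dx\,d\bar x,\qquad \mathcal R(u)=\|Lu\|\,(\|u\|_{K_3}+\|Lu\|).$$
With $y=y(x,z)$ and $\bar y=y(\bar x,z)$, let
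$$\Phi(x,\bar x,z)=y_x(x,z)\,y_x(\bar x,z)\Big(\frac{x-\bar x}{y-\bar y}\Big)^{1+a}.$$
This function is smooth and positive for $x,\bar x\in K_{11}$, and equals $y_x^{1-a}$ on the diagonal.

For $|S|\ge3$ and continuous functions $w,\chi$ supported in $K_{10}$, we claim that
$$\Big|\int D_S[w(y)y_x]\,u(x)^2dx\Big|\le C_{\mathcal Z}\|w\|_\infty\mathcal R(u), \tag{14}$$
$$\Big|\iint D_S[w(y)\chi(\bar y)\Phi]\,d\mu_u\Big|\le C_{\mathcal Z}\|w\|_\infty\|\chi\|_\infty\mathcal R(u). \tag{15}$$
To see this, change variables separately at each design point. The integral in (15) becomes
$$\iint w(y)\chi(\bar y)\,\frac{D_S[(u_z(y)-u_z(\bar y))^2]}{|y-\bar y|^{1+a}}\,dy\,d\bar y .$$
If $u_z$ is replaced by $u_z-r_z$, the squared increment is a quadratic polynomial in $z$, and $D_S$ annihilates it. By the Cauchy–Schwarz inequality, this replacement changes the integral by at most
$$C_{\mathcal Z}\|w\|_\infty\|\chi\|_\infty\|Lu\|(\|u\|_R+\|Lu\|).$$
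Lemma 2 now gives (15). The same argument applied to $u_z(y)^2$ gives (14).

In the following lemma it is essential that the first constant does not depend on the design.

**Lemma 3.** For $u\in H^s(R)$ we have $\|u\|_{K_4}^2\le C\|u\|_{K_3}^2+C_{\mathcal Z}\mathcal R(u)$.

*Proof.* Fix a list $S$ of length three. For $j\in\{4,9\}$ and an integer $l\ge4$, choose a $C^3$ function $w_j$ such that
$$w_j(y)=\operatorname{sign}(y-y_0)\,\big((j+1)\varepsilon-|y-y_0|\big)_+^{\,l}\qquad\text{for }y\notin K_1 .$$
Outside $K_1$ we have $w_j'''\le0$ and $|w_j|+|w_j'|+|w_j''|\le C|w_j'''|/l$, with $C$ independent of $l$. Moreover,
$$\partial y/\partial z_i=-b_i(y)\,y_x\le-c .$$

Let $\Psi$ stand for either $y_x$ or $\Phi$. When $y\notin K_1$,
$$\partial_S[w_j(y)\Psi]=|w_j'''(y)|\,\Psi\prod_{i\in S}\Big|\frac{\partial y}{\partial z_i}\Big|+O\big(|w_j'''(y)|/l\big).$$
Fix $l$ so large that the right-hand side is at least $c|w_j'''(y)|$. It is then nonnegative, and it is bounded away from zero if $x\in K_j$. When $y\in K_1$, we have $x\in K_2$ and the derivative is bounded. Therefore, for all $z$ in the cube,
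$$\partial_S[w_j(y)\Psi]\ge c\,1_{K_j}(x)-C\,1_{K_2}(x). \tag{16}$$

By (6), this inequality also holds with $D_S$ in place of $\partial_S$. Applying (14) with $w=w_9$, we obtain
$$\int_{K_9}u^2\le C\int_{K_2}u^2+C_{\mathcal Z}\mathcal R(u). \tag{17}$$

Next apply (15) with $w=w_4$ and a smooth function $\chi$ satisfying $1_{K_7}\le\chi\le1_{K_8}$. The terms in which a derivative falls on $\chi(\bar y)$ are bounded, and they are supported in
$$O=\{(x,\bar x)\in K_9\times K_9:\ |x-\bar x|\ge\varepsilon\}.$$
The remaining term is $\chi(\bar y)\,\partial_S[w_4(y)\Phi]$. By (6) and (16),
$$c\,\mu_u(K_4\times K_4)\le C\mu_u(K_2\times K_9)+C\mu_u(O)+C_{\mathcal Z}\mathcal R(u).$$
Finally, $K_2\times K_9\subset(K_3\times K_3)\cup O$, and $\mu_u(O)\le C\int_{K_9}u^2$. Together with (17), this proves the lemma. $\Box$

*Proof of Proposition 2.* Suppose that there are designs $\mathcal Z_\nu$, with radii tending to zero, for each of which (5) fails with every constant. Since $L$ annihilates affine functions, Lemma 2 shows that (5) also fails with $K_3$ in place of $R$. We can therefore choose $u_\nu$ such that
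$$\|u_\nu\|_{K_3}=\inf_\ell\|u_\nu-\ell\|_{K_3}=1,\qquad C_{\mathcal Z_\nu}\|Lu_\nu\|\to0 . \tag{18}$$
Here $L$ refers to $\mathcal Z_\nu$. The constant $C_{\mathcal Z_\nu}\ge1$ is taken larger than the design constants in (14), (15) and Lemma 3, and larger than the sum of the absolute coefficients of each $D_S$.

By Lemma 3, the sequence $u_\nu$ is bounded in $H^s(K_4)$. The embedding into $L^2(K_4)$ is compact, so along a subsequence $u_\nu\to u$ in $L^2(K_4)$.

We first show that $u$ is affine. Take $|S|=2$ and a test function $w$ on the interior of $K_4$. Since $D_Su_{\nu,z}=D_Sr_{\nu,z}$, (18) gives
$$\int u_\nu(x)\,D_S[w(y)y_x]\,dx=\int w(y)\,D_Sr_{\nu,z}(y)\,dy\to0 .$$
By (6), $D_S[w(y)y_x]$ converges uniformly to $\partial_S[w(y)y_x]_{z=0}$. Formula (10) with exponent zero yields $b_Su''=0$, so $u$ is affine on $K_4$. We extend it as an affine function.

Put $\tilde u_\nu=u_\nu-u$. These functions have the same residuals as $u_\nu$, are bounded in $H^s(K_4)$, and tend to zero in $L^2(K_4)$. By (18), $\|\tilde u_\nu\|_{K_3}\ge1$.

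Along a further subsequence, the measures $\mu_{\tilde u_\nu}$ converge weakly on $K_4\times K_4$. Convergence in $L^2$ shows that the limit is concentrated on the diagonal, so we identify it with a finite measure $\sigma$ on $K_4$. Since $K_3\times K_3$ is closed,
$$\sigma(K_3)\ge\limsup_\nu\mu_{\tilde u_\nu}(K_3\times K_3)\ge1 . \tag{19}$$

Let $w$ and $\chi$ be test functions on the interior of $K_4$, with $\chi=1$ near the support of $w$. Apply (15) to $\tilde u_\nu$. The right-hand side tends to zero by (18). By (6), the integrand converges uniformly, and it is supported in $K_4\times K_4$ for large $\nu$. Hence
$$\int\partial_S\big[w(y)\,y_x^{1-a}\big]_{z=0}\,d\sigma=0\qquad\text{whenever }|S|\ge3 .$$
By (10), $E_S^a\sigma=0$ on the interior of $K_4$ for all such lists.

Since $k\ge4$, there is a list of length four. Since $a=2s\notin\{0,1,2\}$, Lemma 1 shows that $\sigma$ vanishes on the interior of $K_4$. This contradicts (19). $\Box$

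We return to the notation of Section 2, with $s=2/3$. The design is now fixed, and all constants may depend on it. We use the embedding of $H^{2/3}$ into the space of Hölder functions of order $1/6$. Evaluating $v-c_0-c_1\Lambda$ at $t_0$ and $t_1$, we see that (3) implies
$$\|v\|\le C\|Lv\|,\qquad v\in\mathcal H . \tag{20}$$

Let $\mathcal H_N$ be the space of polynomials of degree at most $N$ in $\mathcal H$. Let $A_Ne$ and $\hat Ae$ be the minimizers over $\mathcal H_N$ of $\|Lv+Me\|$ and $\|L_nv+Me\|$, respectively. Put $\omega_n=n^{-1/4}\log n$.

**Lemma 4.** Suppose that the conditions of Proposition 3 hold.

(i) On a suitable probability space there are copies $\eta^{(n)}$ of $\eta$ such that, uniformly on $I$,
$$\sqrt n\,[\Lambda\circ\hat Q_z-\Lambda\circ Q_z]=\eta_z^{(n)}+O_P(\omega_n).$$

(ii) The process $W$ has a continuous version. Let $(\eta^{(n)},W^{(n)})$ be any copies of $(\eta,W)$. If $\|e_n-\eta^{(n)}\|_\infty=O_P(\omega_n)$, then
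$$\|\hat A\mathcal I_me_n-W^{(n)}\|_\infty\to_P0 .$$

*Proof.* (i) We use the strong approximation of the Kaplan–Meier estimate (Major and Rejtő, 1988). For a sample of size $n$, with continuous failure and censoring distribution functions $F,G$ that are less than 1 at $\tau$, it provides Brownian motions $B^{(n)}$ such that
$$\sup_{t\le\tau}\Big|\sqrt n(\hat F-F)(t)-(1-F(t))\,B^{(n)}\Big(\int_0^t\frac{dF}{(1-F)^2(1-G)}\Big)\Big|=O_P(n^{-1/2}\log^2n).$$
We apply this independently in each group, conditionally on the group sizes, which equal $n\pi_z+O_P(\sqrt n)$.

The density of $F_z$ is positive near $Q_z(I)$, so $\|\hat Q_z-Q_z\|_\infty=O_P(n^{-1/2})$. The jumps of $\hat F_z$ on $[0,\tau_z]$ are $O_P(n^{-1})$, so $\hat F_z(\hat Q_z(p))=p+O_P(n^{-1})$. Lévy's modulus of continuity then gives
$$\sqrt n\,[F_z(\hat Q_z(p))-p]=(1-p)B_z^{(n)}(c_z(p))+O_P(\omega_n)$$
uniformly on $I$, for independent Brownian motions $B^{(n)}_z$. Part (i) follows by Taylor expansion of $\Lambda\circ F_z^{-1}$, whose derivative on $I$ is $q_z$.

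(ii) A function bounded by $\beta$, with Lipschitz constant $m\beta$, has $H^s$ norm at most $Cm^s\beta$. Consequently
$$\|\mathcal I_mf\|\le Cm^s\|f\|_\infty,\qquad\|\mathcal I_mf-f\|\le Cm^{s-2}\|f''\|_\infty . \tag{21}$$
For polynomials of degree at most $N$, Markov's inequality on $\mathcal T$ gives $\|v^{(j)}\|_\infty\le(CN^2)^j\|v\|_\infty$. Summing the Taylor series about $Q_z(p)$, we obtain, uniformly in such $v$,
$$\|v\circ\hat Q_z-v\circ Q_z\|_\infty\le O_P(N^2n^{-1/2})\,\|v\|_\infty . \tag{22}$$

By (21) and (22), the operator norm of $L_n-L$ on $\mathcal H_N$ is $O_P(\varepsilon_n)$, where
$$\varepsilon_n=m^{s-2}N^4+m^sN^2n^{-1/2}.$$
Condition (4) gives $m^s(\varepsilon_n+\omega_n)\to0$. By (20), $L_n$ is bounded below on $\mathcal H_N$ with probability tending to 1. The normal equations then yield $\|A_N\|\le C$ and $\|\hat A-A_N\|=O_P(\varepsilon_n)$. Using (21) again,
$$\|\hat A\mathcal I_me_n-A_N\mathcal I_m\eta^{(n)}\|=O_P\big(m^s(\varepsilon_n+\omega_n)\big)=o_P(1). \tag{23}$$

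It remains to show that $A_N\mathcal I_m\eta\to W$ uniformly in probability. For a bounded operator $U:\mathcal E\to H^s(\mathcal T)$, let $W_U(t)$ be the Wiener integral of the element representing $\varphi\mapsto(U\varphi)(t)$. The Hölder embedding gives
$$EW_U(t)^2\le C\|U\|^2,\qquad E\big(W_U(t)-W_U(t')\big)^2\le C\|U\|^2|t-t'|^{1/3}.$$
By Dudley's entropy bound, $W_U$ has a continuous version, and $E\|W_U\|_\infty\le C\|U\|$.

We have $W=W_{A\Sigma}$. Since $\mathcal I_m\eta$ involves only finitely many values of $\eta$, we also have $A_N\mathcal I_m\eta=W_{A_N\mathcal I_m\Sigma}$. It is therefore enough to show that
$$A_N\mathcal I_m\Sigma-A\Sigma=A_N(\mathcal I_m-1)\Sigma+(A_N-A)\Sigma$$
tends to zero in operator norm.

The functions $c_z'$ are continuous and positive on $I$, so $\Sigma$ is bounded from $\mathcal E$ to $H^1(I)^{\mathcal Z}$. The norm of $\mathcal I_m-1$ from $H^1$ to $H^s$ is $O(m^{s-1})$, which handles the first term.

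For the second term, $-LA_Ne$ is the orthogonal projection of $Me$ on $L\mathcal H_N$. These spaces increase to a dense subspace of $L\mathcal H$, so (20) gives $A_Ne\to Ae$ for every $e$. Since $\Sigma$ is compact as a map into $H^s(I)^{\mathcal Z}$, it follows that $\|(A_N-A)\Sigma\|\to0$. Together with (23), this proves (ii). $\Box$

*Proof of Proposition 3.* (i) Uniqueness follows because $L_n$ is bounded below on $\mathcal H_N$ with probability tending to 1.

By Jackson's theorem and (4), there are polynomials $\Lambda_N$ of degree at most $N$, with $\Lambda_N(t_0)=0$ and $\Lambda_N(t_1)=1$, such that $\Lambda_N-\Lambda$ and its derivative are $O(n^{-1})$ uniformly in a neighbourhood of $\mathcal T$. Put
$$g_n=\sqrt n(\hat\Lambda-\Lambda_N),\qquad e_{n,z}=\sqrt n\,[\Lambda_N\circ\hat Q_z-\Lambda\circ Q_z].$$
Since $L\Lambda=0$, the definition of $\hat\Lambda$ gives $g_n=\hat A\mathcal I_me_n$. By Lemma 4, $e_n=\eta^{(n)}+O_P(\omega_n)$ and $g_n=W^{(n)}+o_P(1)$, both uniformly. By (22),
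$$\sqrt n\,[\hat\Lambda\circ\hat Q_z-\Lambda\circ Q_z]=g_n\circ\hat Q_z+e_{n,z}=W^{(n)}\circ Q_z+\eta_z^{(n)}+o_P(1). \tag{24}$$
Applying $\Pi$ proves the joint weak convergence. Markov's inequality gives $\|\hat\Lambda'-\Lambda'\|_\infty=O_P(N^2n^{-1/2})=o_P(1)$, which proves monotonicity.

(ii) Given the data, the normalized multiplier sums in the definition of $\eta^{\#}$ have the joint law of $B^*_z(\hat c_z(p))$. Here the $B_z^*$ are independent Brownian motions, independent of the data, and
$$\hat c_z(p)=n\sum_{i:Z_i=z}\frac{1(X_i\le\hat Q_z(p),\ \delta_i=1)}{Y_z(X_i)^2}.$$

The normalized counting and risk processes are uniformly $\sqrt n$-consistent. Integration by parts therefore gives $\|\hat c_z-c_z\|_\infty=O_P(n^{-1/2})$. By (24), $\|\hat q_z-q_z\|_\infty=O_P(n^{-1/4})$.

Let $(\eta^*,W^*,W_\vartheta^*)$ be the copy of $(\eta,W,W_\vartheta)$ constructed from the $B_z^*$. In this representation, Lévy's modulus gives $\eta^{\#}=\eta^*+O_P(\omega_n)$ uniformly. Lemma 4 (ii) and (22) yield
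$$[W^{\#},W_\vartheta^{\#}]=[W^*,W^*_\vartheta]+o_P(1)$$
in the supremum norm. The leading term is independent of the data, which proves (ii).

(iii) Since $c_z(p_1)>0$ and $c_z'>0$, the operator $\Sigma$ maps $\mathcal E$ onto $H^1(I)^{\mathcal Z}$, a dense subspace of $H^s(I)^{\mathcal Z}$. The operator $A$ maps onto $\mathcal H$, because $A[-v\circ Q_z]_{z\in\mathcal Z}=v$ for $v\in\mathcal H$. Hence $W(t)$ has positive variance for $t\ne t_0,t_1$.

The supremum norm of a nonzero continuous mean zero Gaussian process on a compact interval has a continuous distribution function. The coverage statement therefore follows from (i) and (ii). $\Box$

## References

Chen, S. (2002). Rank estimation of transformation models. *Econometrica* **70** 1683–1697.

Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics* **188** 22–39.

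Dabrowska, D. M. (2005). Quantile regression in transformation models. arXiv:math/0511508.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* **83** 1199–1210.

Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations* **16** 1761–1794.

Gørgens, T. and Horowitz, J. L. (1999). Semiparametric estimation of a censored regression model with an unknown transformation of the dependent variable. *J. Econometrics* **90** 155–191.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64** 103–137.

Kloodt, N. (2020a). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

Kloodt, N. (2020b). Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923.

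Kruskal, J. B. (1965). Analysis of factorial experiments by estimating monotone transformations of the data. *J. Roy. Statist. Soc. Ser. B* **27** 251–263.

Lin, D. Y., Fleming, T. R. and Wei, L. J. (1994). Confidence bands for survival curves under the proportional hazards model. *Biometrika* **81** 73–81.

Major, P. and Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16** 1113–1132.

Mu, Y. and He, X. (2007). Power transformation toward a linear regression quantile. *J. Amer. Statist. Assoc.* **102** 269–279.

Portnoy, S. (2003). Censored regression quantiles. *J. Amer. Statist. Assoc.* **98** 1001–1012.

Shalit, O. (2005). The overdeterminedness of a class of functional equations. arXiv:math/0512226.

Tartar, L. (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* **115** 193–230.

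Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* **83** 1185–1197.

Ye, J. and Duan, N. (1997). Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models. *Ann. Statist.* **25** 2682–2717.

Yin, G., Zeng, D. and Li, H. (2008). Power-transformed linear quantile regression with censored data. *J. Amer. Statist. Assoc.* **103** 1214–1224.
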